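# Limits of Pessimal Ablation: Proof Length for Max-of-K Transformers with Random Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Gross et al. certify the accuracy of Max-of-$K$ transformers by splitting the inputs into cases and taking the worst case in each. They observe that structureless errors compound under this treatment. We determine how far the method can be improved on a hand-built family of models that implements their interpretation with random token embeddings. We formalize a pessimal proof as a circuit of unions and Cartesian products that accepts only correctly answered inputs. This covers all 102 of their strategies.

Fix $K$, let the vocabulary size $v$ grow, and let the embedding dimension $d\ge 10^4K\ln v$ be proportional to $\ln v$. Suppose attention is spread over about $n$ tokens, and put $\Lambda=n^2\sqrt{\ln v/d}$. If $\Lambda$ exceeds an absolute constant, then with high probability the shortest pessimal proof of 50% accuracy has length $v^{\Theta(\Lambda^{2/3})}$. The lower bound uses no complexity assumption and can be as large as $v^{\Omega(K)}$. The upper bound comes from a new block strategy. The same models have accuracy $1-o(1)$, and an averaging argument certifies this in $O(v^2d)$ operations.

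## 1 Introduction

A mechanistic interpretation can shorten the proof that a network performs well. For one-layer transformers that output the largest of $K$ tokens, Gross et al. [1] reduce the length from about $v^{K+1}$ to cubic or quadratic in the vocabulary size $v$. Their tool is *pessimal ablation*: whatever a proof does not track is given its worst possible value. Their shorter proofs give weaker bounds, and they identify the compounding of structureless errors as a central obstacle.

Experiments on a list of strategies cannot tell us whether a better choice of cases, or a tighter relaxation within each case, would remove this obstacle. We answer that question for a model whose mechanism is fully known. Its attention scores are linear in the key token, and its OV circuit copies through random unit vectors. Two numbers describe it: the noise level $\sigma\approx\sqrt{\ln v/d}$ and the number $n$ of tokens that share most of the attention. We take $v\to\infty$ with $K,n,\sigma$ fixed and $\sigma\sqrt K\le1/100$, and we write $\Lambda=\sigma n^2$.

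Our main result is that, for large $\Lambda$, the best pessimal proof has length $v^{\Theta(\Lambda^{2/3})}$ (Section 5). The lower bound allows the cases to be nested, shared, and chosen after inspecting the weights, and it charges nothing for checking them. For proofs that list their cases as a flat union of boxes, as those of [1] do, the answer is $v^{\Theta(\Lambda)}$, provided also that $\sigma n\le 1/200$.

The exponents have a short heuristic explanation. A proof of length $v^k$ can keep track of about $k$ tokens at a time. If it names the $k$ largest, the maximum leads every unnamed token by about $k/n$. If it treats the others in blocks of $k$, errors add in quadrature inside a block and linearly across blocks, for a total of $\sigma n/\sqrt k$. The lead exceeds the error when $k^{3/2}\gtrsim\sigma n^2$. We show that no other arrangement of cases improves the exponent by more than a constant factor.

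These models also have a quadratic-length proof of accuracy $1-o(1)$ that is not pessimal (Section 4.1). The cost therefore comes from the proof method.

## 2 Pessimal ablation as a proof system

**Proof template.** As in [1], a proof consists of a computation on the weights and a general argument that its output never exceeds the model's accuracy. Its length is the number of real operations performed. Inputs $x$ are uniform on $[v]^K$, where $[v]=\{0,\dots,v-1\}$.

**Case circuits.** A pessimal proof shows that every input in some family is answered correctly, and then counts the family. The following definition, a many-valued form of decomposable negation normal form [4], describes the families that we allow.

**Definition 1.** A *case circuit* is an acyclic circuit in which each gate $g$ has a set of positions $P(g)$ and computes a set $S(g)\subseteq[v]^{P(g)}$. There are three kinds of gate.

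- A *leaf* has one position and computes an arbitrary subset of $[v]$.
- A *product* takes the Cartesian product of two gates with disjoint position sets.
- A *union* takes the union of any number of gates with the same position set.

The output gate has all $K$ positions, and the inputs in its set are *accepted*. The circuit is *sound* if the model is correct on every accepted input. Its *coverage* is the fraction of inputs accepted.

A *pessimal proof* constructs a case circuit, establishes its soundness, and reports a bound no larger than its coverage. It is *flat* if the circuit is a union of *boxes* $S_1\times\dots\times S_K$.

**What the definition covers.** All 102 strategies of [1] are flat. Brute force uses singletons. The cubic and subcubic strategies fix the maximum, the query token and the positions of the maximum, and let each remaining position range over an approved set of tokens. They use at most $2^Kv^2$ boxes. Their convexity arguments and low-rank approximations determine which boxes are approved. Case circuits also express branching on tokens and dynamic programming over subsets of positions.

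**Measuring length.** Our lower bounds count only gates or boxes. We ignore factors that depend only on $K$, such as the saving from counting symmetric boxes together. Our upper bounds count every operation used to build, check and count the circuit.

## 3 Setting

**Parameters.** Fix $K\ge2$, an attention range $\beta\ge1$ and a noise level $\sigma>0$ with $\sigma\sqrt K\le 1/100$. Put
$$
d=\lceil\sigma^{-2}\ln v\rceil,\qquad n=K/\beta,\qquad \Lambda=\sigma n^2 .
$$
All results assume this setting. Limits are taken as $v\to\infty$, and $o(1)$ terms may depend on $K,\beta,\sigma$. Named constants and the constants in exponents are absolute. "With high probability" means with probability $1-o(1)$ over the embeddings.

**Model architecture.** We use the one-layer, one-head, attention-only transformer of [1], with $d_{\rm model}=2d+2$ and zero positional embedding. Draw $\mathbf e_0,\dots,\mathbf e_{v-1}$ independently and uniformly from the unit sphere in $\mathbb R^d$.

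Token $t$ is embedded as $(\mathbf e_t,\mathbf 0,t/v,1)$, and output $o$ is read with $(\mathbf 0,\mathbf e_o,0,0)$. The query matrix reads the last coordinate and the key matrix reads the preceding one, scaled so that key $t$ has attention score $\beta t/v$. The value and output matrices move the first block of $d$ coordinates to the second block and erase the rest.

**Path decomposition.** Let $w(t)=e^{\beta(t/v-1)}$. Up to a positive factor common to all outputs, the logits are
$$
L_o(x)=\sum_{i=1}^K w(x_i)\,\langle \mathbf e_{x_i},\mathbf e_o\rangle .
$$
Define the *noise matrix* by $Z_{to}=\langle\mathbf e_t,\mathbf e_o\rangle$ for $t\ne o$ and $Z_{tt}=0$.

**Task.** Write $m=\max_i x_i$. The model is correct on $x$ if $L_m(x)>L_o(x)$ for every $o\ne m$.

### 3.1 Mechanistic interpretation of the model

The model has each feature of the interpretation in [1]. Its QK circuit has rank one, ignores the query, and increases with the key. Its direct path and positional terms vanish. Its OV circuit has low rank, and the diagonal entry is the largest in every row. The only structureless component is $Z$, whose largest entries have order $\sigma$.

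Call a token *heavy* if $w(t)\ge1/e$, or equivalently $t\ge v(1-1/\beta)$. An input contains $n+o(1)$ heavy tokens on average. For a fixed score range $\beta$, this number grows with the context length. This is the dispersion of softmax studied in [14].

## 4 Proofs of model performance

We describe the strategies here and give their details in Appendices A and B.

| Proof | Length | Bound | Optimal exponent in its class? |
|---|---|---|---|
| Brute force | $v^{K+1+o(1)}$ | $1-o(1)$ | |
| Flat, for $\sigma n\le 1/200$ | $v^{O(\Lambda)}$ | at least $1/2$ | Up to a constant factor |
| Block | $v^{O(\Lambda^{2/3})}$ | at least $1/2$ | Up to a constant factor |
| Averaging (not pessimal) | $O(v^2d)$ | $1-o(1)$ | Not known |

**Table 1.** Proofs for the model of Section 3, with high probability, when $\Lambda$ exceeds an absolute constant.

### 4.1 An averaging proof

Put $\gamma=d^{-1/8}$ and $\eta=d^{-1/4}$. We assume throughout that $v$ is large enough that
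$$
1-e^{-\beta\gamma}>2K\eta. \tag{1}
$$
Call an input *typical* if it satisfies three conditions:

- **(T1)** $|x_i-x_j|\ge\gamma v$ for all $i\ne j$.
- **(T2)** $|Z_{x_ix_j}|\le\eta$ for all $i\ne j$.
- **(T3)** $\sum_i Z_{x_io}^2\le16\sigma^2$ for every output $o$.

Typical inputs are answered correctly. One pass over $Z$ bounds the fraction of atypical inputs, through an exponential moment for each output and a union bound.

**Theorem 1.** *With high probability, a proof of length $O(v^2d)$ certifies accuracy $1-o(1)$.*

### 4.2 Block proofs

Conditions (T2) and (T3) couple all the positions, which a small case circuit cannot afford. We instead enumerate the $k$ largest tokens, called the *leaders*, and split the others into blocks of $s$ consecutive ranks. We impose (T2) only on pairs that contain a leader, and (T3) only within each group. The blocks can then be filled independently.

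**Theorem 2.** *With high probability, the following hold for every integer $1\le k<K$.*

1. *If $k\ge120\Lambda^{2/3}$, a pessimal proof of length $v^{2k+o(1)}$ certifies accuracy $1-3(0.7)^k-o(1)$.*
2. *If $1300\Lambda\le k\le1/(25\sigma)$, a flat proof of length $v^{k+1+o(1)}$ certifies the same bound.*

## 5 Results

### 5.1 Short pessimal proofs need large margins

On a typical input, the noise affecting a token that is present tends to zero. A short pessimal proof must nevertheless allow for noise that grows linearly with the number of heavy tokens.

**Theorem 3.** *There are constants $c_1\in(0,1)$ and $C_1\ge1$ such that the following holds with high probability. Let $k\ge1$ be an integer, and take any sound case circuit with at most $v^k$ gates. All but $o(v^K)$ of its accepted inputs $x$ have this property: if $x$ has $N\ge C_1k$ non-maximal heavy tokens, then fewer than $C_1k$ of its non-maximal tokens $o$ satisfy*
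$$
w(m)-w(o)\le c_1\,\frac{\sigma N}{\sqrt k}. \tag{2}
$$
*For a sound union of at most $v^k$ boxes, the same holds with $c_1\sigma N$ on the right of (2). The $o(v^K)$ term is uniform over circuits.*

Thus a general pessimal proof can reduce the compounding by a factor of order $\sqrt k$ at most. A flat proof can only exempt $O(k)$ competing tokens from it.

### 5.2 Block proofs are optimal up to a constant in the exponent

**Theorem 4.** *There is a constant $c>0$ such that, with high probability, the following hold for every integer $k\ge1$.*

1. *If $k\le c\Lambda^{2/3}$, every sound case circuit with at most $v^k$ gates has coverage at most $2\exp(-c\Lambda^{2/3})+o(1)$.*
2. *If $k\le c\min(\Lambda,n)$, every sound union of at most $v^k$ boxes has coverage at most $2\exp(-c\min(\Lambda,n))+o(1)$.*

**Corollary 5.** *Suppose $\Lambda$ exceeds a sufficiently large absolute constant. With high probability, the shortest pessimal proof of accuracy $1/2$ has length $v^{\Theta(\Lambda^{2/3})}$. If also $\sigma n\le1/200$, the shortest flat proof has length $v^{\Theta(\Lambda)}$.*

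These statements are proved in Appendix C.

**The gap to unrestricted proofs is unbounded.** Take $\beta=1$ and $\sigma=1/(100\sqrt K)$, so that $\Lambda^{2/3}=\Theta(K)$. For large $K$, pessimal proofs need length $v^{\Omega(K)}$, while the averaging proof has length $v^{2+o(1)}$. Every cubic or subcubic strategy of [1] certifies at most $e^{-\Omega(K)}+o(1)$ on this model, however well its relaxations are tuned.

**Provability needs more width than accuracy.** Dimension $O(K\ln v)$ suffices for accuracy $1-o(1)$. To keep the exponent of a pessimal proof bounded as $K$ grows, these models need $d=\Omega(n^4\ln v)$. For fixed $\beta$, this is larger by a factor of order $K^3$.

### 5.3 The lower bound comes from the lack of structure

Diffuse attention alone does not make pessimal proofs long.

**Proposition 6.** *For the same $K,\beta,d$, there are distinct unit vectors $\mathbf e_t$ for which a sound union of $v^{o(1)}$ boxes has coverage $1-o(1)$.*

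*Proof.* Split $[v]$ into $\lfloor d/2\rfloor$ nearly equal intervals. Give each interval its own coordinate plane, and give its tokens distinct unit vectors in that plane. Suppose the tokens of $x$ lie in different intervals. Then each logit has at most one nonzero term, $L_m(x)=w(m)$, and every other logit is strictly smaller. Such inputs have measure $1-O(K^2/d)$ and form at most $d^K$ boxes. ∎

This model also has the interpretation of Section 3.1. Two accurate models with the same width and the same interpretation can therefore require very different numbers of cases.

## 6 Related Work

**Compact proofs.** The framework, the interpretation and the question of compounding errors come from Gross et al. [1]. Wu et al. [2] and Yip et al. [3] construct compact proofs for group operations and modular addition. Those works evaluate particular strategies, whereas we bound every strategy in a class. Other recent hardness results concern certification from labelled examples [15] and worst-case bounds for attention over continuous input regions [16].

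**Knowledge compilation.** Bova et al. [5] derive lower bounds for decomposable circuits from two-party rectangles. De Colnet and Mengel [6] extend this approach to approximation, including for linear codes, and theirs is the closest earlier lower bound that we know. That a dense set can lack large rectangles is familiar from set disjointness [7]. To obtain the factor $1/\sqrt k$ in Theorem 3, we cut the circuit into many pieces at once and measure the interference available in each. Our description of a piece by two gates follows the gate quotients used in arithmetic depth reduction [8].

**Interference in superposition.** The gap between typical and worst-case linear readout is known. Schnass and Vandergheynst [9] analyze thresholding on average. Garg, Kleinberg and Peng [10] show that reading every $K$-sparse vector linearly requires dimension nearly quadratic in $K$. Li et al. [11] prove a related threshold for adversarial supports in random dictionaries. Theorem 1 turns the standard typical-case calculation into a certificate. Our main contribution is the trade-off between these extremes, where a proof may discard any inputs it likes but must describe those it keeps. The sorted-block inequality in Appendix B comes from compressed sensing [12].

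## 7 Conclusion and Future Work

**Summary.** For Max-of-$K$ with random embeddings and large $\Lambda$, we determined the exponent of the shortest pessimal proof up to a constant factor. Block proofs attain it, and in the range of Corollary 5 flat proofs need a polynomially larger exponent. Gross et al. suggest heuristic typical-case guarantees as a response to compounding errors. For these models, leaving the pessimal class is necessary for quadratic length, but the resulting proof can remain rigorous. A poor pessimal bound therefore need not indicate a poor interpretation.

**Limitations and future work.** Our models are hand-built, our constants are large, and our results are asymptotic in $v$ at fixed $K$. The trained Max-of-4 models of [1] have $\beta\approx79$ and $n\approx0.05$, so our lower bounds do not apply to them. We study errors that compound across positions, which is a different source of error from the matrix products examined in [1]. We also leave open whether a general low-rank copying circuit can be certified in subquadratic length.

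## References

[1] J. Gross, R. Agrawal, T. Kwa, E. Ong, C. H. Yip, A. Gibson, S. Noubir, L. Chan. Compact proofs of model performance via mechanistic interpretability. arXiv:2406.11779, 2024.

[2] W. Wu, L. Jaburi, J. Drori, J. Gross. Towards a unified and verified understanding of group-operation networks. arXiv:2410.07476, 2024.

[3] C. H. Yip, R. Agrawal, L. Chan, J. Gross. Modular addition without black-boxes. arXiv:2412.03773, 2024.

[4] A. Darwiche. Decomposable negation normal form. *J. ACM*, 2001.

[5] S. Bova, F. Capelli, S. Mengel, F. Slivovsky. Knowledge compilation meets communication complexity. *IJCAI*, 2016.

[6] A. de Colnet, S. Mengel. Lower bounds for approximate knowledge compilation. arXiv:2011.13721, 2020.

[7] L. Babai, P. Frankl, J. Simon. Complexity classes in communication complexity theory. *FOCS*, 1986.

[8] L. Valiant, S. Skyum, S. Berkowitz, C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM J. Comput.*, 1983.

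[9] K. Schnass, P. Vandergheynst. Average performance analysis for thresholding. *IEEE Signal Process. Lett.*, 2007.

[10] N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

[11] X. Li, L. Lin, D. Shi, J. Jiang, J. Gao, A. Han. The ball and the box: two geometries of computation in superposition. arXiv:2610.11744, 2026.

[12] E. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[14] P. Veličković, C. Perivolaropoulos, F. Barbero, R. Pascanu. Softmax is not enough (for sharp size generalisation). arXiv:2410.01104, 2024.

[15] A. Back de Luca, K. Fountoulakis. Certification from examples is hard for circuits and transformers under minimal overparametrization. arXiv:2605.22964, 2026.

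[16] M. Ataei. Conic certification of transformer attention. arXiv:2611.00585, 2026.

[17] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## A Details of the averaging proof

Each of our computations first checks (1) and that the weights have the form of Section 3 for some unit vectors. It returns $0$ otherwise. Soundness will hold for every choice of unit vectors. Randomness is used only to show that the returned bound is large.

Let $\phi$ be the fraction of entries of $Z$ exceeding $\eta$ in absolute value, and define
$$
M_o=\frac1v\sum_t e^{dZ_{to}^2/12},\qquad
\rho=\binom K2\Big(2\gamma+\frac1v+\phi\Big)+v^{-4/3}\sum_oM_o^K .
$$

**Lemma 7.** *For any embeddings, at most a $\rho$ fraction of inputs are atypical. With high probability, $\rho=o(1)$.*

*Proof.* A pair of positions violates (T1) with probability at most $2\gamma+1/v$, and violates (T2) with probability $\phi$. For a fixed output $o$, independence of the positions and Markov's inequality give
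$$
\Pr_x\Big[\sum_iZ_{x_io}^2>16\sigma^2\Big]\le e^{-4d\sigma^2/3}M_o^K\le v^{-4/3}M_o^K .
$$
A union bound proves the first claim.

For random embeddings and $t\ne o$,
$$
\mathbb E Z_{to}^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}\le\frac{(2j-1)!!}{d^j}.
$$
The case $j=1$ gives $\mathbb E\phi\le d^{-1/2}$, so $\phi\le d^{-1/4}$ with high probability.

The even moments of $\sqrt d\,Z_{to}$ are at most those of a standard Gaussian, so $\mathbb E e^{dZ_{to}^2/3}\le\sqrt3$. Given $\mathbf e_o$, the terms of $M_o$ with $t\neq o$ are therefore independent, with fourth moments at most $\sqrt3$ and means below $2$. The remaining term is $1$. The fourth-moment inequality gives $\Pr[M_o>3]=O(v^{-2})$. With high probability, then, every $M_o$ is at most $3$, and the last term of $\rho$ is at most $3^Kv^{-1/3}$. ∎

*Proof of Theorem 1.* Let $x$ be typical, and divide all logits by $w(m)$.

- The logit of $m$ is at least $1-K\eta$, by (T1) and (T2).
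- Any other token of $x$ has logit at most $e^{-\beta\gamma}+K\eta$.
- An absent token has logit at most $4\sigma\sqrt K\le0.04$, by (T3) and Cauchy–Schwarz.

By (1), which also gives $K\eta<1/2$, the model is correct on $x$. Hence $1-\rho$ is a valid bound. It takes $O(v^2d)$ operations to compute, and Lemma 7 completes the proof. ∎

## B Details of the block proofs

We prove Theorem 2 using a block size $1\le s\le k$. Part 1 takes $s=k$ and part 2 takes $s=1$.

**The cases.** Split $[v]$ into $O(1/\gamma)$ intervals, called bins, each with fewer than $\gamma v$ tokens. A *case* assigns distinct bins to the $K$ positions, which determines their ranks. It also fixes the tokens in the $k$ highest assigned bins. These leaders must satisfy (T1)–(T3) among themselves.

Split the other positions, from highest bin to lowest, into blocks of size $s$. The last block may be shorter. A filling $y$ of a block $B$ from its assigned bins is *allowed* if

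- $|Z_{y_io}|\le\eta$ for every $i\in B$ and every leader $o$, and
- $\sum_{i\in B}Z_{y_io}^2\le16\sigma^2$ for every output $o$.

The set of a case is the product of its leaders and the allowed fillings of its blocks. These sets are disjoint, and every typical input belongs to one. When $s=1$, each is a box.

Put $\omega_1=1$. For $j\ge2$, let $\omega_j$ be the largest value of $w(t)/w(m)$ in the $j$th highest assigned bin. Set $W=\sum_j\omega_j$ and $\Delta=4\sigma W/\sqrt s$. We keep a case if
$$
\Delta+2K\eta<\min\{1/2,\ 1-\omega_{k+1}\}. \tag{3}
$$
The circuit is the union of the kept cases.

**Soundness.** Every $\omega_j$ in a block is at most the average over the $s$ ranks immediately preceding that block. These sets of preceding ranks are disjoint, so
$$
\sum_B\|\omega_B\|_2\le W/\sqrt s .
$$
Divide all logits by $w(m)$. By Cauchy–Schwarz in each block, the non-leaders together contribute noise at most $\Delta$ to any logit.

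Throughout a case, the logit of $m$ is at least $1-K\eta$. The other logits have these upper bounds:

- $e^{-\beta\gamma}+K\eta$ for another leader;
- $\omega_{k+1}+K\eta+\Delta$ for a non-leader present in the input;
- $4\sigma\sqrt k+\Delta\le0.04+\Delta$ for an absent token.

By (1) and (3), each is less than $1-K\eta$.

**Length.** There are $v^{k+o(1)}$ cases. Computing $Z$ and tabulating (T3) for all tuples of at most $k$ tokens costs $v^{k+1+o(1)}$. Each case then takes $O(v^s)$ operations to build and count. The total is $v^{k+s+o(1)}$.

**Coverage.** Generate the tokens as $\lfloor v\tau\rfloor$ from independent uniform points of $[0,1]$, and sort the points as $\tau_1>\dots>\tau_K$. For a typical input, $\omega_j=e^{-\beta(\tau_1-\tau_j)}+o(1)$.

Except with probability $2^{-K}$, we have $\tau_1\ge1/2$. Condition on such a value. The other points, unsorted, are independent and uniform on $[0,\tau_1]$. The probability that $k$ of them lie within $k/(8K)$ of $\tau_1$ is at most
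$$
\binom Kk\Big(\frac{k}{4K}\Big)^k\le(e/4)^k .
$$
Their weights $e^{-\beta(\tau_1-\tau)}$ lie in $[0,1]$, and the sum $X$ of these weights has mean at most $2n$. Since $e^z\le1+2z$ on $[0,1]$, we get $\mathbb Ee^X\le e^{4n}$ and $\Pr[X>4n+k]\le e^{-k}$.

By Lemma 7, with probability at least $1-3(0.7)^k-o(1)$ the input is therefore typical and satisfies
$$
W\le4n+2k+o(1),\qquad
1-\omega_{k+1}\ge1-e^{-k/(8n)}-o(1)\ge\min\Big\{\frac12,\frac{k}{16n}\Big\}-o(1).
$$

It remains to check (3) for such an input.

- If $k\le8n$, then $\Delta\le80\sigma n/\sqrt s+o(1)$. Condition (3) holds for large $v$ when $k\sqrt s>1280\Lambda$. Both parts of the theorem ensure this, since $120^{3/2}>1300$.
- If $k>8n$, then $\Delta\le10\sigma k/\sqrt s+o(1)$. This is at most $0.1+o(1)$ in part 1 and $0.4+o(1)$ in part 2, so (3) again holds. ∎

## C Details of the lower bound

### C.1 Proof strategy

We start from an accepted input that violates the conclusion of Theorem 3, and construct an accepted input on which the model fails.

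We cut the derivation of the input into pieces whose tokens can be replaced independently. The circuit is small, so each piece usually admits many replacements. Any large set of replacements can raise the logit of almost every token, and a small circuit can protect only a few of the input's own tokens from this effect. We then find one competitor that can be helped by half the pieces at once.

We use four standard facts, in which $c'>0$ is absolute.

- **(F1)** For $j\le d$, all singular values of a $d\times j$ standard Gaussian matrix lie within $\sqrt j+\tau$ of $\sqrt d$, except with probability $2e^{-\tau^2/2}$ [17, Theorem II.13].
- **(F2)** If $\mathbf u_1,\dots,\mathbf u_R$ have pairwise distances at least $\delta$ and $\xi$ is a standard Gaussian vector, then $\mathbb E\max_j\langle\mathbf u_j,\xi\rangle\ge c'\delta\sqrt{\ln R}$. This is Sudakov's inequality [13, Theorem 7.4.1].
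- **(F3)** If $F$ is $\ell$-Lipschitz on the unit sphere in $\mathbb R^d$, then $\Pr[|F-\mathbb EF|\ge z]\le2e^{-c'dz^2/\ell^2}$ [13, Theorem 5.1.4].
- **(F4)** A binomial variable of mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. One of mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

### C.2 Large sets of replacements shield few tokens

**Definition 2.** For a tuple $y$ of $h$ distinct heavy tokens, put $\mathbf u(y)=\sum_iw(y_i)\mathbf e_{y_i}$. A set $A$ of such tuples is *large* if $|A|\ge v^{h/2}$. It *shields* a token $o$ if
$$
\langle\mathbf u(y),\mathbf e_o\rangle<c_0\sigma\sqrt h\qquad\text{for every }y\in A,
$$
where $c_0$ is the constant in the next lemma.

**Lemma 8.** *There is a constant $c_0\in(0,1)$ such that, with high probability, for all $1\le h\le K$, every large set shields at most $v^{1-c_0}$ tokens.*

The statement is uniform over sets, so it applies to sets chosen after seeing the embeddings.

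*Proof.* **Step 1: sparse combinations.** Write $\mathbf e_t=\xi_t/\|\xi_t\|$ for independent Gaussian vectors $\xi_t$. Apply (F1) to each set of $2K$ of them, with $\tau=\sqrt d/10$. Since $d\ge10^4K\ln v$, the total failure probability is at most $2v^{2K-50K}$. For large $v$, all these singular values, and hence all norms $\|\xi_t\|$, then lie in $[0.8\sqrt d,1.2\sqrt d]$. Consequently,
$$
\tfrac12\|a\|_2\le\Big\|\sum_ta_t\mathbf e_t\Big\|\le2\|a\|_2 \tag{4}
$$
whenever $a$ has at most $2K$ nonzero entries.

**Step 2: a short list inside each large set.** Put $R=\lceil v^{1/3}\rceil$. Call a list of $R$ tuples *spread* if its vectors $\mathbf u(y)$ have norms at most $2\sqrt h$ and pairwise distances at least $\sqrt h/6$.

A tuple shares more than $h/2$ tokens with only $O(v^{(h-1)/2})$ tuples. Greedy selection from a large set therefore gives $\Omega(v^{1/2})\ge R$ tuples, any two of which share at most $h/2$ tokens. For two such tuples, $\mathbf u(y)-\mathbf u(y')$ has at least $h$ coefficients of absolute value at least $1/e$. By (4), every large set contains a spread list.

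**Step 3: a union bound over lists.** This step does not condition on (4). Fix a list, and condition on the embeddings of its at most $KR$ tokens. Suppose that they make it spread. Let $F(\mathbf e)=\max_y\langle\mathbf u(y),\mathbf e\rangle$, with the maximum taken over the list.

The length and direction of a Gaussian vector are independent, and its expected length is at most $\sqrt d$. Also $\ln R/d\ge\sigma^2/4$ for large $v$. Hence (F2) gives $\mathbb EF(\mathbf e)\ge2a_1\sigma\sqrt h$ for a uniform unit vector $\mathbf e$ and a constant $a_1>0$. Since $F$ is $2\sqrt h$-Lipschitz, (F3) gives
$$
\Pr\big[F(\mathbf e)<a_1\sigma\sqrt h\big]\le2v^{-a_2}
$$
for a constant $a_2\in(0,1/2]$.

The embeddings of tokens outside the list remain independent. By (F4), more than $4v^{1-a_2}$ of them satisfy $F(\mathbf e_o)<a_1\sigma\sqrt h$ with probability at most $\exp(-\frac23\sqrt v)$. There are only $Kv^{KR}=\exp(O(v^{1/3}\ln v))$ lists. With high probability, this happens for no spread list.

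Take $c_0=\min(a_1,a_2/2)$. A token shielded by a large set satisfies $F(\mathbf e_o)<a_1\sigma\sqrt h$ for any list in that set. By Step 2, there are at most $4v^{1-a_2}+KR\le v^{1-c_0}$ such tokens. ∎

### C.3 Cutting a derivation into pieces

Let $x$ be accepted. Starting at the output gate, follow both inputs of each product, and follow one input of each union whose set contains the restriction of $x$. Suppressing the union gates gives a *parse tree*, a full binary tree with one leaf per position. Every node $g$ satisfies $x_{P(g)}\in S(g)$. The set of an internal node contains the product of its children's sets, and every element of the root's set is accepted.

Write $T_g$ for the subtree rooted at $g$. A *piece* is a set of nodes $T_g\setminus T_{g'}$, where $g'$ is a proper descendant of $g$. Its leaves are the positions $P=P(g)\setminus P(g')$. Define
$$
S(g/g')=\{z\in[v]^P:\ \{z\}\times S(g')\subseteq S(g)\}.
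$$
We also allow $g'$ to be absent. In that case the piece is $T_g$, its positions are $P(g)$, and $S(g/g')=S(g)$.

The set $S(g/g')$ depends only on the two gates, and is defined whenever $P(g')\subsetneq P(g)$. For a piece of the parse tree of $x$, following the path from $g'$ up to $g$ shows that $x_P\in S(g/g')$.

**Lemma 9 (Independent replacement).** *Take disjoint pieces of the parse tree of $x$, with gates $g_j,g_j'$ and positions $P_j$. Suppose $x'$ agrees with $x$ outside $\bigcup_jP_j$, and $x'_{P_j}\in S(g_j/g_j')$ for every $j$. Then $x'$ is accepted.*

*Proof.* Call a node *free* if it lies in no piece or is the top of its piece. We show $x'_{P(g)}\in S(g)$ for every free node $g$, by induction on the size of $T_g$.

A leaf in no piece is unchanged. An internal node in no piece has two free children, so the claim follows from theirs. Finally, let $g=g_j$. If $g_j'$ is absent, the claim is the hypothesis. Otherwise $g_j'$ is free, because its parent belongs to piece $j$ and it does not. The claim then follows from the induction hypothesis and the definition of $S(g_j/g_j')$.

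The root is free, so $x'$ is accepted. ∎

The next lemma is a standard tree partition.

**Lemma 10.** *If $N\ge h\ge2$ leaves of a full binary tree are marked, there are at least $N/(4h)$ disjoint pieces with at least $h$ marked leaves each.*

*Proof.* Call a node *big* if its subtree has at least $h$ marked leaves. Let $a$ be the number of big nodes with no big child. Their subtrees are disjoint pieces, each with at least $h$ and fewer than $2h$ marked leaves.

Exactly $a-1$ nodes have two big children. The nodes with one big child therefore form at most $2a-1$ maximal downward paths. Every remaining marked leaf lies in a subtree hanging from one of these paths, and each hanging subtree has fewer than $h$ marked leaves.

Walk down each path, and end a segment as soon as its hanging subtrees contain at least $h$ marked leaves. A segment together with those subtrees is a piece with fewer than $2h$ marked leaves. Fewer than $h$ marked leaves are left over on each path. If there are $b$ segments, then
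$$
N\le2ha+2hb+h(2a-1)\le4h(a+b).\qquad∎
$$

### C.4 Proof of Theorem 3

Fix embeddings satisfying Lemmas 7 and 8. From now on, probabilities are over $x$. Put
$$
c_1=c_0/46,\qquad C_1=128/c_0,\qquad h=4k+4,\qquad p=\lceil(2k+2)/c_0\rceil .
$$
Then $h\le8k$ and $p\le5k/c_0$. We may assume $C_1k\le K$, since otherwise there is nothing to prove.

**Exceptional inputs.** A *label* $D=(g,g',H,t)$ consists of two gates as in Section C.3, a set $H\subseteq P=P(g)\setminus P(g')$ of $h$ positions, and a token $t$. There are $O(v^{2k+1})$ labels.

Let $A_D(x)$ be the set of tuples $y$ of distinct heavy tokens, indexed by $H$, such that
$$
(y,x_{P\setminus H})\in S(g/g'),\qquad y_i<t\ \text{ and }\ |Z_{y_it}|\le\eta\quad\text{for all }i\in H .
$$
This set depends on $x$ only through $x_{P\setminus H}$. Call $x$ *exceptional* if it is atypical, or if one of the following holds for some label.

- **(E1)** $A_D(x)$ contains $x_H$ but is not large.
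- **(E2)** $A_D(x)$ is large and shields $x_i$ for at least $p$ positions $i\notin P$.

Fix $D$ and condition on $x_{P\setminus H}$. Event (E1) has probability at most $v^{-h/2}=v^{-2k-2}$. By Lemma 8, event (E2) has probability at most $2^Kv^{-c_0p}\le2^Kv^{-2k-2}$. Exceptional inputs therefore have measure at most $\rho+O(1/v)=o(1)$, uniformly over circuits.

**Choosing a competitor.** Suppose $x$ is accepted and not exceptional. Suppose also that it has $N\ge C_1k$ non-maximal heavy tokens, and $q\ge C_1k$ non-maximal tokens satisfying (2). Call the latter *rivals*. We derive a contradiction.

Mark the positions of the $N$ heavy tokens in a parse tree of $x$. Lemma 10 gives $r\ge N/(4h)\ge4$ disjoint pieces. In piece $j$, choose a set $H_j$ of $h$ marked positions, and let $A_j=A_D(x)$ for $D=(g_j,g_j',H_j,m)$. By typicality, $A_j$ contains $x_{H_j}$. Since (E1) fails, $A_j$ is large.

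Say that piece $j$ *blocks* a rival if the rival's position is in $P_j$, or if $A_j$ shields it. The sets $P_j$ are disjoint, (E2) fails, and $q\ge4p$. The number of blocking pairs is thus at most
$$
q+rp\le qr/2 .
$$
Some rival $o$ is therefore unblocked by at least $r/2$ pieces.

**Constructing an error.** In each such piece, replace $x_{H_j}$ by a tuple $y\in A_j$ with $\langle\mathbf u(y),\mathbf e_o\rangle\ge c_0\sigma\sqrt h$. By Lemma 9, the resulting input $x'$ is accepted.

The positions holding $m$ and $o$ are unchanged, and every new token is less than $m$. So $m$ is still the correct answer. By (T2) and the definition of $A_j$,
$$
L_m(x')\le w(m)+K\eta,\qquad
L_o(x')\ge w(o)-K\eta+\frac r2\,c_0\sigma\sqrt h .
$$
Moreover,
$$
\frac r2\,c_0\sigma\sqrt h\ge\frac{c_0\sigma N}{8\sqrt{8k}}\ge\frac{2c_1\sigma N}{\sqrt k}.
$$
Since $o$ satisfies (2),
$$
L_o(x')-L_m(x')\ge c_1\sigma N/\sqrt k-2K\eta>0
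$$
for large $v$. This contradicts soundness.

**Unions of boxes.** For a box, a token $t$ and a position $j$, let $A_j$ consist of the heavy tokens $y<t$ in the $j$th side with $|Z_{yt}|\le\eta$. We apply Definition 2 with tuples of length one. Call $x$ exceptional if it is atypical, or if for some box and some $t$:

- at least $2k+4$ positions $j$ have $x_j\in A_j$ with $A_j$ not large; or
- some large $A_j$ shields the tokens in at least $p$ positions.

For a fixed box and token, these events have probabilities at most $2^Kv^{-k-2}$ and $K2^Kv^{-2k-2}$. There are at most $v^{k+1}$ choices, so exceptional inputs again have measure $o(1)$.

Take an accepted, non-exceptional input violating the claim. Choose a box containing it, and set $t=m$. Of its $N$ marked positions, $r\ge N-6k\ge N/2$ have large $A_j$. Treat each of these positions as a piece. They can be replaced independently because they belong to a box.

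The same count of blocking pairs gives a rival unblocked by at least $r/2$ of them. The replacements contribute at least $c_0\sigma N/4\ge2c_1\sigma N$ to its logit, which again produces an accepted error. ∎

### C.5 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Let $\lambda$ satisfy $4C_1k\le\lambda\le n$, and put $J=\{t:t\ge v(1-\lambda/K)\}$. Every token in $J$ has weight at least $1-\lambda/n$.

The numbers of heavy tokens and of tokens in $J$ are binomial, with means $n+o(1)$ and $\lambda+o(1)$. By (F4), outside a set of measure $2e^{-\lambda/8}+o(1)$, an input has distinct tokens, at least $n/2$ heavy tokens and at least $\lambda/2$ tokens in $J$.

Such an input has $N\ge n/4\ge C_1k$. It also has at least $\lambda/4\ge C_1k$ non-maximal tokens $o$ with $w(m)-w(o)\le\lambda/n$. By Theorem 3, only $o(v^K)$ such inputs are accepted, provided that
$$
4\lambda\sqrt k\le c_1\Lambda\quad\text{for circuits},\qquad
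4\lambda\le c_1\Lambda\quad\text{for unions of boxes}.
$$
The coverage is then at most $2e^{-\lambda/8}+o(1)$.

For circuits, take $\lambda=\Lambda^{2/3}$, which is at most $n$ because $\sigma^2n\le1$. For boxes, take $\lambda=(c_1/4)\min(\Lambda,n)$. All the required inequalities and both stated bounds follow with
$$
c=\min\{c_1^2/16,\ c_1/(32C_1)\}.\qquad∎
$$

*Proof of Corollary 5.* For the lower bounds, use the largest integer $k$ permitted by Theorem 4. When $\Lambda$ is a sufficiently large constant, $k\ge1$ and the coverage is below $1/2$. In the flat case, $\sigma n\le1/200$ gives $\min(\Lambda,n)=\Lambda$.

For the upper bounds, apply Theorem 2 with $k=\lceil120\Lambda^{2/3}\rceil$ or $k=\lceil1300\Lambda\rceil$. In the flat case,
$$
\sigma k\le1301(\sigma n)^2<1/25,
$$
as required. If the chosen $k$ is at least $K$, use brute force instead. It is flat, has length $v^{K+1+o(1)}\le v^{k+1+o(1)}$, and certifies the true accuracy, which is $1-o(1)$ by Theorem 1. ∎
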